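# Lattice Effects in Simultaneous Inference for Smooth Functional Data: Sharp Exponents over Multi-Dimensional Domains

Claude

*Autonomous unpublished manuscript*

**Abstract:** The accuracy of the central limit theorem in supremum norm is determined for i.i.d. random fields whose law may be discrete. The domain is the product of a closed manifold and a cube. The fields are assumed sufficiently smooth, with enough moments and a nondegenerate covariance. The Kolmogorov error is then $O(n^{-\kappa+\epsilon})$ with $\kappa=\min\{(d+2)/4,1\}$, where $d$ is the least dimension of a face of the domain on which the one-point marginals fail Cramér's condition. None of the three exponents $1/2$, $3/4$ and $1$ can be improved. On a sphere or torus of dimension at least two, the rate $n^{-1+\epsilon}$ thus needs no continuity condition on the law. When trajectories are recovered accurately enough, the same bounds hold for the coverage error of the data-driven two-sided simultaneous confidence region, and $1/2$ and $3/4$ are sharp for it too.

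*Key words and phrases:* Berry–Esseen bound; Cramér's condition; Functional data; Rational points near hypersurfaces; Simultaneous confidence region

## 1. Introduction

A simultaneous confidence region (SCR) for the mean of functional data rests on a Gaussian approximation to the largest standardized deviation of the sample mean; see Degras (2011), Cao et al. (2012) and Telschow and Schwartzman (2022). Hu and Yang (2025) construct such a region over $[0,1]^D$. They estimate both the covariance function and the Gaussian quantile, and show that the coverage converges to the nominal level. The present paper asks how fast it converges. The answer turns out to depend on the geometry of the domain.

For a scalar mean, a two-sided interval has coverage error of order $n^{-1}$ under Cramér-type conditions and of order $n^{-1/2}$ for lattice data (Hall (1992)). For Euclidean balls, curvature weakens the lattice effect. Esseen (1945) obtained the rate $n^{-p/(p+1)}$ in $\mathbb R^p$. Bentkus and Götze (1997) and Götze and Zaitsev (2014) reached $n^{-1}$, for $p\ge9$ and $p\geq5$ respectively, with no continuity condition on the law.

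The supremum norm is neither quadratic nor differentiable, and less is known about it. Classical Banach space bounds are surveyed in Bentkus et al. (2000). For maxima with unrestricted covariance, Chernozhukov et al. (2026) and Lopes and Masini (2026) obtain $n^{-1/2}$ up to logarithms, which is optimal in that generality. Koike (2026) and Das (2026) reach accuracy near $n^{-1}$ under Stein kernel or Cramér conditions. They also need covariance eigenvalues bounded away from zero, which fails for fine discretizations of a smooth field. The author knows of no earlier bound below $n^{-1/2}$ for the supremum norm of general smooth fields with discrete laws.

Under the smoothness, moment and covariance assumptions of Section 3, the following rates are proved here, and each exponent is shown to be sharp.

| Smallest face on which Cramér's condition fails | Error |
|---|---|
| A vertex | $n^{-1/2+\epsilon}$ |
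| A face of dimension one | $n^{-3/4+\epsilon}$ |
| A face of dimension two or more, or none | $n^{-1+\epsilon}$ |

The reason is that the location of the maximum is random. If the field is lattice-valued at one point of a $d$-dimensional face, the maximizer can move away from that point in $d$ directions, and each direction damps the lattice effect by $n^{-1/4}$. The difficulty is that a discrete field can be nearly lattice-valued at very many points, with very many spans.

The proof has three main parts. First, the partial sums are stopped as soon as their maximum is stable under the remaining summands. Second, stationary phase is applied in reverse, to express the characteristic function of the maximum through the one-point characteristic functions of the field. Third, the set where these have modulus close to one is measured by counting rational points near a convex hypersurface. The counting argument is due to Huang (2020). The analysis of the Gaussian maximizer uses a ratio process from Taylor et al. (2005).

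Section 2 defines the SCR. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary Material below.

## 2. Confidence region for the mean function

Let $\mathcal T=\mathcal M\times[0,1]^{D_0}$ have dimension $D\ge1$, where $D_0\ge0$ and $\mathcal M$ is a compact connected Riemannian manifold without boundary, possibly a point. A *face* of $\mathcal T$ is the product of $\mathcal M$ with a relatively open face of the cube. The interior counts as a face.

Let $\eta_1,\dots,\eta_n$ be i.i.d. random fields on $\mathcal T$ with mean $m$, covariance $G$ and correlation $R$. Put
$$X_i(t)=\frac{\eta_i(t)-m(t)}{G(t,t)^{1/2}},\qquad S_n=n^{-1/2}\sum_{i=1}^nX_i,$$
and write $X=X_1$. Let $\Xi$ be the centered Gaussian field with covariance $R$.

Given estimates $\hat\eta_i$ of the trajectories, define
$$\hat m=n^{-1}\sum_i\hat\eta_i,\qquad \hat G(t,t')=n^{-1}\sum_i(\hat\eta_i-\hat m)(t)\,(\hat\eta_i-\hat m)(t').$$
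Conditionally on the data, let $\hat\Xi$ be centered Gaussian with the correlation function of $\hat G$ as its covariance. Let $\hat Q_{1-\alpha}$ be the exact $(1-\alpha)$-quantile of $\|\hat\Xi\|_\infty$, defined arbitrarily if $\hat G(t,t)$ vanishes somewhere. The coverage probability of the SCR is
$$p_n(\alpha)=\mathbb P\Big\{|\hat m(t)-m(t)|\le n^{-1/2}\hat G(t,t)^{1/2}\hat Q_{1-\alpha}\ \text{ for all }t\in\mathcal T\Big\}.$$
With tensor product splines $\hat\eta_i$ this is the region of Hu and Yang (2025), apart from their numerical approximation of the quantile.

## 3. Asymptotic results

### 3.1 Assumptions

The first assumption involves an integer $r$.

**(A1)** $G(t,t)$ is bounded away from $0$ and $\infty$, and $X=\sum_k\xi_k\phi_k$, a finite or infinite sum. The scores $\xi_k$ are centered and uncorrelated with variance one, and
$$\sup_k\mathbb E|\xi_k|^r<\infty,\qquad \sum_kk^r\|\phi_k\|_{C^r}<\infty .$$

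**(A2)** $|R(t,t')|<1$ for $t\ne t'$. At every $t$, the vector $(\partial^{\beta}X(t))_{|\beta|\le2}$, taken in a local chart, has a nonsingular covariance matrix.

**(A3)** $\mathbb P(\max_{i\le n}\|\hat\eta_i-\eta_i\|_\infty>n^{-3/2})=O(n^{-1})$.

The scores may be dependent and discrete. Assumption (A2) involves only the covariance. Assumption (A3) is trivial for fully observed trajectories. For noisy data on a grid it requires a very dense design, and it has not been optimized.

A face $F$ satisfies *Cramér's condition* if
$$\limsup_{s\to\infty}\ \sup_{t\in\bar F}\big|\mathbb Ee^{isX(t)}\big|<1 .$$
Let $d_*$ be the least dimension of a face that fails this condition, with $d_*=\infty$ if none does. Set
$$\kappa=\min\{(d_*+2)/4,\ 1\},\qquad \Delta_n=\sup_x\big|\mathbb P(\|S_n\|_\infty\le x)-\mathbb P(\|\Xi\|_\infty\le x)\big| .$$

### 3.2 Error bounds

**Theorem 1.** *For every $\epsilon>0$ there is $r=r(\epsilon,D)$ such that, under (A1) and (A2),*
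$$\Delta_n=O(n^{-\kappa+\epsilon}).$$

Estimating the variance and the quantile does not change the exponent.

**Theorem 2.** *For every $\epsilon>0$ there is $r=r(\epsilon,D)$ such that, under (A1)–(A3) and for each fixed $\alpha\in(0,1)$,*
$$p_n(\alpha)=1-\alpha+O(n^{-\kappa+\epsilon}).$$

Every face has dimension at least $\dim\mathcal M$, which gives the following.

**Corollary 1.** *Under the respective assumptions of Theorems 1 and 2, and with no Cramér condition anywhere, both errors are $O(n^{-3/4+\epsilon})$ if $\dim\mathcal M=1$ and $O(n^{-1+\epsilon})$ if $\dim\mathcal M\ge2$.*

### 3.3 Sharpness

**Theorem 3.** *Let $R$ be any smooth correlation function of finite rank satisfying (A2), and take $\hat\eta_i=\eta_i$.*

*(i) Suppose $\mathcal T$ has a face of dimension $d\in\{0,1\}$. There is a field with correlation $R$, satisfying (A1) for all $r$ and having $d_*=d$, such that for every $\alpha\in(0,1)$*
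$$\limsup_n n^{(d+2)/4}\Delta_n>0,\qquad \limsup_n n^{(d+2)/4}\,|p_n(\alpha)-(1-\alpha)|>0 .$$

*(ii) There is a field with correlation $R$, satisfying (A1) for all $r$ and having $d_*=\infty$, such that $\liminf_n n\Delta_n>0$.*

Such an $R$ exists on every $\mathcal T$. Embed $\mathcal T$ in a Euclidean space, let $\phi(t)$ be the vector of monomials of degree at most two scaled to unit length, and put $R(t,t')=\phi(t)\cdot\phi(t')$.

## 4. Examples

The assumptions of Theorem 2 are in force in the first two examples.

*Global fields.* An idealized global ocean field, with depth, is indexed by $S^2\times[0,1]$. This domain has no vertices or edges, so $\kappa=1$. This remains so if the scores are counts or indicators, or if the field takes only finitely many values.

*Images on a cube.* Cramér's condition on the closed edges of $[0,1]^D$ already gives $\kappa=1$. At the $2^D$ vertices alone it gives $\kappa\ge3/4$. One lattice-valued vertex can reduce the rate to $n^{-1/2}$.

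*The role of (A2).* The field $\xi_1\cos t+\xi_2\sin t$ on the circle, with independent random signs $\xi_1,\xi_2$, violates (A2). Here $\|S_n\|_\infty$ is the length of a planar lattice vector. Bounding $\Delta_n$ is then a weighted Gauss circle problem, in which $3/4$ corresponds to Hardy's conjectured exponent. Assumption (A2) supplies the extra averaging that makes this exponent provable.

## 5. Concluding remarks

For smooth nondegenerate fields, discreteness of the data can worsen the exponent of two-sided simultaneous inference only through faces of dimension zero and one.

The results need more smoothness, more moments and a denser design than the consistency theorem of Hu and Yang (2025), as well as (A2), but they do not need independent scores. Rough fields and one-sided regions are not treated, and the factor $n^\epsilon$ is not removed. Sharpness of the exponent $1$ is proved for $\Delta_n$ only.

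## Supplementary Material

### S.1 Conventions and reduction

Fix $\epsilon\in(0,1/100)$ and put
$$L=n^\epsilon,\qquad h=(L/n)^{1/2},\qquad K=\lfloor n^{\epsilon'}\rfloor .$$
It suffices to prove bounds $L^Cn^{-\kappa}$ with $C$ depending only on $D$. Throughout, $n$ is large.

The proof uses a finite number $r_0=r_0(\epsilon,D)$ of derivatives, and $\|\cdot\|$ denotes the $C^{r_0}$ norm. Write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le K^CB$ with an exponent depending only on $\epsilon$ and $D$. This notation absorbs constants and logarithms. Choose $\epsilon'$ so small that each of the finitely many factors $K^C$ below is at most $L^{1/10}$. Choose $r$ last. An event is *negligible* if its probability is at most $\exp(-n^c)$. Sums of bounded vectors are controlled outside negligible events by Hoeffding's inequality.

Keep the first $K$ terms in (A1). Condition the score vector on having length at most $K^2/2$, then center and standardize it. Scale $(\phi_1,\dots,\phi_K)$ to unit length. The discarded series has expected norm $O(K^{-r})$, and the discarded event has probability $O(K^{-r})$. For large $r$ this gives a field $\xi\cdot\phi$, coupled to $X$, with
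$$\mathbb E\xi=0,\quad \operatorname{Cov}\xi=I,\quad|\xi|\le K^2,\quad|\phi(t)|=1,\quad\|\phi\|\le C,\quad \mathbb E\|X-\xi\cdot\phi\|\le n^{-10}.\tag{S.1}$$
Likewise $\mathbb E\|\Xi-Z\cdot\phi\|\le n^{-10}$ for a standard Gaussian vector $Z$. The new field satisfies (A2) uniformly in $n$ and has bounded fourth marginal moments. Until the proofs of the theorems, $S_n$ and $\Xi$ refer to this reduced model, and $Q$ is the $(1-\alpha)$-quantile of $\|\Xi\|_\infty$.

Let $\mathbb T=\mathcal T\times\{+,-\}$, with the two sheets at distance $1+\operatorname{diam}\mathcal T$. Put
$$\phi(t,\pm)=\pm\phi(t),\qquad f_z=z\cdot\phi,\qquad M(f)=\max_{\mathbb T}f .$$
Then $M(f_Z)=\|\Xi\|_\infty$. Other functions on $\mathcal T$ are extended equally to both sheets. By (A2),
$$1-\phi(t)\cdot\phi(t')\ge c\operatorname{dist}(t,t')^2\quad\text{on }\mathbb T.\tag{S.2}$$

### S.2 Stability of the maximum

Let $t_f$ be a maximizer of $f$, lying in a face $F$ of dimension $d$. Define:

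- $H$, minus the Hessian of $f|_F$ at $t_f$, and $\lambda=\min\{1,\lambda_{\min}(H)\}$, with $\lambda=\det H=1$ if $d=0$;
- $D_F(t)=\min\{1,\operatorname{dist}(t,\partial F)\}$, equal to $1$ if $\partial F$ is empty;
- $a$, the minimum of $D_F(t_f)$ and of $|\partial_jf(t_f)|$ over the cube coordinates $j$ normal to $F$;
- $g=\min\big\{1,\ \inf_{t\ne t_f}[f(t_f)-f(t)]/\operatorname{dist}(t,t_f)^2\big\}$.

The *stability* of $f$ is $\rho(f)=g\min(a,\lambda)$. Since $g\le\lambda$, one has $\rho\le g$ and $\rho\le\lambda^2$.

**Lemma S.1.** *(a) If $\|k\|_{C^1}\le u$, then $0\le M(f+k)-M(f)-k(t_f)\le Cu^2/g$.*

*(b) Let $\|f\|\lesssim1$, $\|k\|\lesssim\gamma$ and $\rho(f)\ge L\gamma$. Then $f+k$ has a unique maximizer. It is the only critical point of $(f+k)|_F$ within distance $L^{-1/2}\min(a,\lambda)$ of $t_f$. Moreover $\rho(f+k)\ge c\rho(f)$.*

*Proof.* At distance $y$ from $t_f$,
$$(f+k)(t)-(f+k)(t_f)\le-gy^2+C\|k\|_{C^1}\,y.\tag{S.3}$$
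This gives (a).

For (b), put $b=\min(a,\lambda)$. By (S.3), all maximizers lie within $\tilde O(\gamma/g)=\tilde O(b/L)$ of $t_f$. Use normal coordinates on $\mathcal M$. In the ball of radius $bL^{-1/2}$, the first two derivatives of $f+k$ differ from those of $f$ at $t_f$ by $o(b)$. So the inward normal derivatives are at most $-a/2$, and the Hessian along $F$ is at most $-\lambda/2$. This locates the maximizer and shows that $a$ and $\lambda$ change by bounded factors.

Within the ball, a displacement from the new maximizer with tangential part $y_1$ and normal part $y_2$ lowers $f+k$ by at least $\lambda|y_1|^2/4+a|y_2|/2\ge cg|y|^2$. Outside the ball, (S.3) gives the same bound. ∎

**Lemma S.2.** *Let $f=f_Z$, let $w\ge0$ on $F$, and put $\mathcal B=\{|Z|\le K,\ t_f\in F,\ |M(f)-x|\le v\}$. Uniformly in $x\in\mathbb R$, $v\geq n^{-2}$ and $y\in[n^{-2},1]$,*
$$\mathbb E[w(t_f);\,\mathcal B,\ \lambda\le y]\lesssim vy^2\int_Fw,\tag{S.4}$$
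$$\mathbb E[w(t_f);\,\mathcal B,\ \rho\le y]\lesssim v\int_Fw\min\{1,y/D_F\}.\tag{S.5}$$
*For a vertex, the integral means evaluation. In particular,*
$$\mathbb P(|M(f)-x|\le v)\lesssim v,\qquad \mathbb P(|M(f)-x|\le v,\ \rho\le y)\lesssim vy.\tag{S.6}$$

*Proof.* Let $E_t$ be the span of $\phi(t)$ and its derivatives along $F$. If $t\in F$ maximizes $f_z$, then $z=u\phi(t)+W$ with $u=M(f_z)\ge0$ and $W\perp E_t$. The Jacobian of $(t,u,W)\mapsto z$ is $|\det H|$ divided by the square root of the Gram determinant of the tangential derivatives of $\phi$. By the area formula, each expectation is at most
$$C\int_Fw(t)\int_{u>0,\ |u-x|\le v}\mathbb E\big[|\det H|;\ t\text{ maximizes }f_z,\ |z|\le K,\ \ast\big]\,du\,dt .$$
Here $W$ is standard Gaussian on $E_t^\perp$, and $\ast$ is the condition $\lambda\le y$ or $\rho\le y$. On this event $|\det H|\lesssim\lambda$.

Following Taylor et al. (2005), set
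$$\mathcal N(W)=\sup_{t'\ne t}\frac{W\cdot\phi(t')}{1-\phi(t)\cdot\phi(t')} .$$
This function is convex and positively homogeneous. The point $t$ is a maximizer exactly when $\mathcal N\le u$, and then $g\ge\min\{1,c(u-\mathcal N)\}$ by (S.2).

Let $A$ be $\{\mathcal N\le u\}$, or its intersection with the slab $|W\cdot\partial_j\phi(t)|\le y'$ for a normal coordinate $j$. Take $t_1$ at a small fixed distance from $t$. By (A2) and Taylor's formula, $\phi(t_1)$ is at distance at least $c$ from the span of $\phi(t)$ and all its first derivatives. Hence $(W\cdot\phi(t_1),W\cdot\partial_j\phi(t))$ has a bounded density. On $A$ one has $|W\cdot\phi(t_1)|\le2u$, by using both sheets. So $\mathbb P(A)$ is at most $Cu$ in the first case and $Cuy'$ in the second.

For $0<\theta<1$, one has $\theta A\subset A\cap\{\mathcal N\le\theta u\}$ and $\mathbb P(\theta A)\ge\theta^K\mathbb P(A)$. Therefore $\mathbb P(A,\ \mathcal N>u-y)\le(Ky/u)\mathbb P(A)$, and
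$$\mathbb P(\mathcal N\le u,\ g\le y)\lesssim y,\qquad\mathbb P(\mathcal N\le u,\ g\le y,\ |\partial_jf_z(t)|\le y')\lesssim yy'.\tag{S.7}$$

If $\lambda\le y$, then $g\le y$ and $|\det H|\lesssim y$. This proves (S.4).

If $\rho\le y$, one of three cases occurs.

- If $g\lambda\le y$, then $|\det H|\lesssim\min(1,y/g)$, which contributes $\tilde O(y)$ by (S.7).
- If $gD_F(t)\le y$, the contribution is $\tilde O(\min\{1,y/D_F(t)\})$.
- If $g|\partial_jf_z(t)|\le y$ for a normal $j$, summing (S.7) over dyadic $y'$ gives $\tilde O(y)$.

This proves (S.5). Taking $w=1$ and summing over faces gives (S.6). ∎

### S.3 Gaussian and smoothed expansions

Put $u=Ln^{-1/2}$. Let $Z'$ be standard Gaussian in dimension $\tilde O(1)$, and let the standard Gaussian vector $Z$ be a linear function of $Z'$. Let $k_{Z'}=Z'\cdot\chi$, where $\|\chi\|_{C^1(\mathbb T)}\le u$. Write $\theta=Z'/|Z'|$, and let $M_\theta,t_\theta,g_\theta$ refer to the function $f_Z/|Z'|$.

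**Lemma S.3.** *Uniformly in $x>0$, with $\psi(y)=\mathbb P(y|Z'|\le x)$,*
$$\mathbb P\{M(f_Z+k_{Z'})\le x\}=\mathbb P\{M(f_Z)\le x\}+\mathbb E[\psi'(M_\theta)k_\theta(t_\theta);\,M_\theta\ge2u]+\tilde O(u^2).$$

*Proof.* Condition on $\theta$, which is independent of $|Z'|$. The chi density gives $|\psi^{(j)}(y)|\lesssim y^{-j}$ for $j=1,2$. Comparing the two sheets gives $g_\theta\le CM_\theta$. By Lemma S.1(a) and Taylor's formula, the conditional remainder is
$$\tilde O\big(\min\{1,u^2/(M_\theta g_\theta)\}\big).$$
This bound also covers the case $M_\theta<2u$. By (S.6), $\mathbb P(M_\theta\le v,\ g_\theta\le y)\lesssim vy$ for $v,y\ge n^{-2}$. Sum over dyadic $v$ and $y$. ∎

Take $Z'=Z$, $x=Q$ and $\chi=\beta\phi$, where $\beta$ is a function on $\mathcal T$ with $\|\beta\|_{C^1}\le cu$. The lemma becomes
$$\mathbb P\{\|(1+\beta)\Xi\|_\infty\le Q\}=1-\alpha-\int\beta\,d\pi+\tilde O(u^2).\tag{S.8}$$
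Here $\pi$ is a positive measure of mass $\tilde O(1)$ that does not depend on $\beta$.

Up to $\tilde O(u)$, the number $c_n=\pi(\mathcal T)/Q$ is the density of $\|\Xi\|_\infty$ at $Q$. The distribution function of $\|\Xi\|_\infty$ is log-concave by Prékopa's theorem, and it exceeds $1-\alpha/2$ at a bounded point. Hence $c_n\ge c$.

For a symmetric matrix $U$ with $|U|\lesssim n^{-1/2}$, let $\sigma_U^2=\phi^\top(I+U)\phi$. Let $Q_U$ be a quantile of $\|(I+U)^{1/2}Z\cdot\phi/\sigma_U\|_\infty$ at any level within $1/n$ of $1-\alpha$.

**Lemma S.4.** *There is a linear map $\mathcal A$ from matrices to $C^{r_0}(\mathcal T)$, of norm $\tilde O(1)$, such that $\|Q_U\sigma_U-Q-\mathcal AU\|_\infty\lesssim u^2$.*

*Proof.* Let $|x-Q|\le h$, and put
$$\beta=\frac{Q}{x\sigma_U}-1=-\frac{x-Q}{Q}-\frac12\phi^\top U\phi+\tilde O(h^2).$$
The density of $N(0,I+U)$ relative to $N(0,I)$ is $1+(z^\top Uz-\operatorname{tr}U)/2$, up to $\tilde O(1/n)$ in $L^1$. Integrate it over $\{M((1+\beta)f_z)\le Q\}$. For the constant term use (S.8). In the other term, (S.6) allows $\beta$ to be replaced by $0$. The distribution function at $x$ is therefore
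$$1-\alpha+c_n(x-Q)+J(U)+\tilde O(u^2),$$
with $J$ linear and of norm $\tilde O(1)$. By monotonicity, $Q_U=Q-J(U)/c_n+\tilde O(u^2)$. Take $\mathcal AU=Q\phi^\top U\phi/2-J(U)/c_n$. ∎

**Lemma S.5.** *Let $V_i$ be i.i.d. in dimension $\tilde O(1)$, with mean zero, identity covariance and $\mathbb E|V_1|^4\lesssim1$. Let $\zeta$ be an independent standard Gaussian vector, and let $n/2\le k\le n$. In total variation, the law of $k^{-1/2}\sum_{i\le k}V_i+h\zeta$ is within $\tilde O(h^2)$ of $(1+k^{-1/2}P)\,N(0,I)$. Here $P$ is an odd cubic polynomial with $|P(z)|\lesssim1+|z|^3$.*

*Proof.* Call a sum *hybrid* if it arises from the given one by replacing some $V_i$ with standard Gaussian vectors and deleting at most two summands. The first step is to show that the derivatives of order at most six of a hybrid density have $L^1$ norm $\tilde O(1)$.

Split the hybrid into $J$ independent blocks. Each has at least $k/(2J)$ summands and Gaussian noise of variance $h^2/J$. Replace the summands of a block by Gaussian ones, one at a time, and expand to third order. The distance from the block to its Gaussian counterpart is
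$$\lesssim\sum_{j\ge0}k^{-3/2}(h^2/J+j/k)^{-3/2}\lesssim L^{-1/2}.$$
Write each block law as a Gaussian law plus a signed measure, and expand the convolution. All terms but one contain a Gaussian factor of variance at least $1/(2J)$, so their derivatives have norm $\tilde O(1)$. The derivatives of the remaining term have norm $\tilde O(h^{-6}L^{-(J-1)/4})$. This is at most $1$ for large $J=J(\epsilon)$, which completes the first step.

Now apply Lindeberg's replacement to a test function bounded by one, expanding to fourth order. The remainders add up to $\tilde O(1/k)$. Each third-order term contains a third derivative of a hybrid density. A second replacement, which uses six derivatives, turns this density into a Gaussian one with error $\tilde O(k^{-1/2})$. Finally, changing all Gaussian variances to one costs $\tilde O(h^2)$. What remains is the usual one-term Edgeworth density. ∎

### S.4 Resonances

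Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$, and $e(x)=e^{2\pi ix}$. Let $\mathcal G(B)$ be the class of functions $\Gamma$ on $\mathbb R^d$ with $\nabla^2\Gamma\ge B^{-1}I$, with $|\Gamma(0)|+|\nabla\Gamma(0)|\le B$, and with derivatives of orders $2$ to $r_0$ bounded by $B$. Define
$$N_\Gamma(S,\delta)=\#\{(a,q)\in\mathbb Z^d\times\mathbb Z:\ 1\le q\le S,\ |a|\le Bq,\ \langle q\Gamma(a/q)\rangle\le\delta\}.$$
The next lemma and its proof are due to Huang (2020, Theorem 1 and Remark 1). The argument is included because a constant uniform in $\Gamma$ is needed.

**Lemma S.6.** *Let $1\le d\le D$ and $\beta_d=\max(d,3/2)$. If $r_0$ is large in terms of $\epsilon$ and $D$, then uniformly over $\mathcal G(B)$,*
$$N_\Gamma(S,\delta)\le C(\delta S^{d+1}+S^{\beta_d+\epsilon}).$$

*Proof.* Suppose that for every $B$ the bound holds with an exponent $\beta>\beta_d$ in the last term. This is trivially so for $\beta=d+1$. Put $\vartheta=d/(2\beta-d)<1$. The claim is that the bound then holds with $\beta'=d+1-\vartheta$. By monotonicity in $\delta$ and dyadic summation, it suffices to bound the count with $S/2\le q\le S$ by $C\delta S^{d+1}$ when $S^{-\vartheta}\le\delta\le1/4$.

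Insert smooth cutoffs $w_1(q/S)w_2(a/q)$ and majorize the indicator by the Fejér kernel. After Poisson summation in $(a,q)$, the count is at most
$$C\delta S^{d+1}+C\delta\sum_{1\le j\le1/\delta}\ \sum_{k\in\mathbb Z^d,\,l\in\mathbb Z}\Big|\iint q^dw_1(q/S)w_2(y)\,e\big(q\{j\Gamma(y)-k\cdot y+l\}\big)\,dy\,dq\Big| .$$
For large $B'$, integration by parts shows that the terms with $|k|>B'j$ add up to $O(1)$.

Let $\Gamma^*$ be the Legendre transform of $\Gamma$. It belongs to $\mathcal G(B'')$ for some $B''\ge B'$. For $|k|\le B'j$, stationary phase gives
$$\int w_2(y)\,e\big(q\{j\Gamma(y)-k\cdot y\}\big)dy=e\big(-qj\Gamma^*(k/j)\big)\,b(qj),\qquad|b^{(i)}(x)|\le Cx^{-d/2-i}\quad(i\le A),$$
where $A$ is any prescribed integer. Integrating by parts in $q$ bounds the double integral by
$$CS^{d+1}(Sj)^{-d/2}\big(1+S|l-j\Gamma^*(k/j)|\big)^{-A}.$$
Since $S\delta\ge S^{1-\vartheta}$, the terms with $|l-j\Gamma^*(k/j)|>\delta$ add up to $O(1)$ for large $A$. By the hypothesis applied to $\Gamma^*$, the other terms contribute at most
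$$C\delta S^{1+d/2}\sum_{J\le2/\delta,\ J\text{ dyadic}}J^{-d/2}N_{\Gamma^*}(J,\delta)\le C\delta^{1+d/2-\beta}S^{1+d/2}\le C\delta S^{d+1}.$$
This proves the claim.

In terms of $x=\beta-d$, the step is $x\mapsto2x/(2x+d)$. Starting from $x=1$, its iterates decrease to $\beta_d-d$. Finitely many steps therefore suffice. ∎

From now on, $\mathcal A$ is any linear map from matrices to $C^{r_0}(\mathcal T)$ of norm $\tilde O(1)$. Let $\xi_i$ denote the score vector of the $i$-th reduced field. On $\mathbb T$ define
$$U_i=\xi_i\xi_i^\top-I,\qquad Y_i=f_{\xi_i}-n^{-1/2}\mathcal AU_i,\qquad T_n=n^{-1/2}\sum_iY_i .$$
For $n^{-1/2}\le\delta\le L^{-4}$, the *resonant set* is
$$\mathcal R=\{(s,t):\ |\mathbb Ee^{isY_1(t)}|\ge1-L^5\delta^2\}.$$
The variance of $Y_1(t)$ is $1+o(1)$ and its fourth moment is bounded. So $\mathcal R$ has no point with $L^3\delta\le s\le c_0$, for some constant $c_0>0$.

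If a face satisfies Cramér's condition, then $\mathcal R$ has no point over it with $c_0\le s\le\sqrt n/L$. Indeed, by compactness $|\mathbb Ee^{isX(t)}|\le1-c$ on that face for $s\ge c_0$. In the stated range, passing from $X$ to $Y_1$ changes this modulus by $o(1)$.

**Lemma S.7.** *Let $c_0\le S\le1/\delta$. Work in a fixed finite atlas whose charts include the cube coordinates. The measure of $\{(s,t)\in\mathcal R: S\le s\le2S\}$ is at most*

*(a) $L^CS\delta$, if $t$ is fixed;*

*(b) $L^CS\delta^2$, if $t$ ranges over a coordinate segment;*

*(c) $L^CS^{\beta_d-d}\delta^{d+1}$, if $t$ ranges over a face of dimension $d\ge1$.*

*Proof.* Let $\tilde Y$ be the difference of two independent copies of $Y_1$. On $\mathcal R$,
$$8\,\mathbb E\langle s\tilde Y(t)/2\pi\rangle^2\le1-|\mathbb Ee^{isY_1(t)}|^2\le2L^5\delta^2.\tag{S.9}$$

By compactness it suffices to work near one point, taken as the origin of a chart. Functions are extended across the boundary by a bounded extension operator. By (A2), the support in $C^{r_0}$ of the symmetrized original field contains finitely many functions whose second-order Taylor polynomials at $0$ form a basis. Rational combinations of these polynomials approximate $1,t_1,\dots,t_D$ and $|t|^2/2$ as closely as desired.

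Now use (S.1) and clear denominators. This yields fixed integer combinations $v_0,\dots,v_{D+1}$ of independent copies of $\tilde Y$, an integer $q_0\ge1$, a fixed neighborhood of $0$, and an event $\Omega_0$ of probability at least $c$, with the following property. On $\Omega_0$ the $v_j$ are bounded in $C^{r_0}$, and $v/q_0$ is within a small constant of $(1,t_1,\dots,t_D,|t|^2/2)$ in $C^2$ on the neighborhood.

Put $\delta'=CL^{5/2}\delta$, which tends to zero. By (S.9) and Markov's inequality, each $(s,t)\in\mathcal R$ satisfies
$$\langle sv_j(t)/2\pi\rangle\le\delta'\quad\text{for all }j\tag{S.10}$$
with conditional probability at least $1/2$ given $\Omega_0$. By Fubini's theorem, it suffices to bound the measure of the set (S.10) for each outcome in $\Omega_0$.

Restrict $t$ to a coordinate plane of dimension $d\ge0$, say with free coordinates $t_1,\dots,t_d$. The map $(s,t)\mapsto(q,a)=s(v_0,\dots,v_d)/2\pi$ is injective, with Jacobian of order $S^d$. Its image comes within $\delta'$ of at most $CS^{d+1}$ integer points, all with $q\ge1$. Each of them accounts for measure at most $C\delta'^{\,d+1}S^{-d}$. This proves (a) and (b).

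For (c), write $v_{D+1}/v_0=\Gamma(v_1/v_0,\dots,v_d/v_0)$. The Hessian of $\Gamma$ is close to the identity. Shrink the neighborhood and patch $\Gamma$ to its second-order Taylor polynomial by a cutoff. Then $\Gamma\in\mathcal G(B)$ for a fixed $B$. The function $q\Gamma(a/q)$ is Lipschitz on the relevant cone, so every contributing integer point satisfies $\langle q\Gamma(a/q)\rangle\le C\delta'$. Since $S\delta\le1$, Lemma S.6 bounds their number by $L^CS^{\beta_d}$. ∎

### S.5 Characteristic function of a stable maximum

Let $L^4n^{-1/2}\le\gamma\le1/L$, and put
$$\ell=\lfloor n\gamma^2\rfloor,\qquad\delta=(\gamma\sqrt n)^{-1}.$$
Let $f$ and $k_*$ be deterministic, with $\|f\|\lesssim1$, $\rho(f)\ge L\gamma$ and $\|k_*\|\lesssim\gamma$. Below, $F,d,H,\lambda$ refer to $f$.

**Lemma S.8.** *For $0<\tau\le n$ and $s=\tau/\sqrt n$,*
$$\Big|\mathbb E\exp\Big\{i\tau M\Big(f+k_*+n^{-1/2}\sum_{i\le\ell}Y_i\Big)\Big\}\Big|\lesssim n^{-2}+B_1(s,f)+B_2(s,f).$$
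*Here $B_1=\mathbf 1\{(s,t_f)\in\mathcal R\}$. If $d=0$ then $B_2=0$, and otherwise*
$$B_2=\tau^{d/2}\lambda^{1/2}\,\big|\{t\in F:\ \operatorname{dist}(t,t_f)\le K^C\gamma/\lambda,\ (s,t)\in\mathcal R\}\big| .$$

*Proof.* The first aim is a representation, valid for all $\|k\|\lesssim\gamma$, of the form
$$e^{i\tau M(f+k)}=A(k)\int e^{i\tau(f+k)(t)}\mu(dt),\qquad\|D^jA\|\lesssim(L/\gamma)^j\quad(0\le j\le p).\tag{S.11}$$
The measure $\mu$ must not depend on $k$, and $p=p(\epsilon,D)$ is large. If $d=0$, Lemma S.1(b) allows $A=1$ with $\mu$ the unit mass at $t_f$.

For $d\ge1$, use the coordinates $t(y)=t_f+\gamma\lambda^{-1/2}H^{-1/2}y$ on $F$, and put
$$P_k(y)=\lambda\gamma^{-2}\{(f+k)(t(y))-(f+k)(t_f)\},\qquad\nu=\tau\gamma^2/\lambda .$$
The linear part of $t(y)$ has norm at most $\gamma/\lambda\le\min(a,\lambda)/L$. So $|y|\lesssim1$ keeps $t(y)$ in the ball of Lemma S.1(b). On this range, in $C^{r_0}$,
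$$P_k(y)=-|y|^2/2+b(k)\cdot y+\tilde O(\gamma/\lambda^2),\qquad|b(k)|\lesssim1,\qquad\gamma/\lambda^2\le1/L .$$
Moreover $P_k$ is affine in $k/\gamma$, with linear part of norm $\tilde O(1)$. By the implicit function theorem, its maximizer $y_k$ and its maximum $\Omega(k)$ are $\tilde O(1)$, together with their derivatives in $k/\gamma$ up to order $p$. By Lemma S.1(b),
$$\tau M(f+k)=\tau(f+k)(t_f)+\nu\Omega(k).$$

If $\nu\le L$, take $A=e^{i\nu\Omega}$ and let $\mu$ be the unit mass at $t_f$.

If $\nu>L$, choose a smooth cutoff $w$ with support of radius $\tilde O(1)$, equal to one within distance $2$ of every $y_k$. Set
$$I(k)=\nu^{d/2}\int e^{i\nu\{P_k(y)-\Omega(k)\}}w(y)\,dy .$$
After translating $y$ by $y_k$, the phase is a uniformly small perturbation of $-|y|^2/2$, with critical point $0$ and critical value $0$. Use stationary phase near $0$ (Hörmander (1990), Theorem 7.7.5) and integration by parts elsewhere. This gives $|I|=(2\pi)^{d/2}+o(1)$.

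Every $k$-derivative of the translated phase vanishes to second order at $0$. So each factor $\nu$ produced by differentiating $I$ comes with two more orders of vanishing of the amplitude. The same expansion then shows that the derivatives of $I$ in $k/\gamma$ are $\tilde O(1)$. Take $A=1/I$ and
$$\mu(dt)=\nu^{d/2}w\,dy=\tau^{d/2}(\det H)^{1/2}w\,dt .$$
This proves (S.11). Note that $\det H\lesssim\lambda$ and that $\mu$ has mass $\tilde O(n^{d/2})$.

Now condition on all but the last $\ell'=\lfloor\ell/L^4\rfloor$ summands. Write $k=k_0+k_1$, where $k_1$ is the contribution of those last summands. Outside negligible events, $\|k_0\|\lesssim\gamma$ and $\|k_1\|\lesssim\gamma L^{-2}$. In (S.11), the resonant $t$ contribute $\tilde O(B_1+B_2)$.

For the other $t$, expand $A(k_0+k_1)$ in $k_1$. The remainder of order $p$ is $\tilde O(L^{-p})$, which is at most $n^{-D-3}$ for large $p$. The Taylor polynomial is a sum of $O(n^p)$ polynomially bounded terms, each involving fewer than $p$ of the $Y_i$. By independence, the expectation of each term times $e^{i\tau k_1(t)}$ contains a factor of modulus at most
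$$|\mathbb Ee^{isY_1(t)}|^{\ell'-p}\le e^{-L/2}.$$
This proves the lemma. ∎

### S.6 Removing the smoothing

**Lemma S.9.** *Let $V$ be a symmetrically distributed random function on $\mathbb T$, independent of the data, with $\|V\|\lesssim h$. Uniformly in $x$,*
$$|\mathbb P\{M(T_n)\le x\}-\mathbb P\{M(T_n+V)\le x\}|\le L^Cn^{-\kappa}.$$

*Proof. Step 1: stopping.* Let $\gamma_j=2^{-j}$ for $1\le j\le j_0$, where $j_0$ is the last index with $\gamma_j\ge L^4n^{-1/2}$. Let $\ell_j=\lfloor n\gamma_j^2\rfloor$. With a new independent standard Gaussian vector $\zeta$, put
$$z_j=(n-\ell_j)^{-1/2}\sum_{i\le n-\ell_j}\xi_i+h\zeta,\qquad f_j=f_{z_j},\qquad\mathcal F_j=\sigma(\zeta,\ \xi_i:i\le n-\ell_j).$$
Then $T_n=f_j+k_j+n^{-1/2}\sum_{i>n-\ell_j}Y_i$, where $k_j$ is $\mathcal F_j$-measurable. Outside negligible events, $\|f_j\|\lesssim1$, and $\|k_j\|$, $\|T_n-f_j\|$ and $\|f_j-f_{j-1}\|$ are all $\tilde O(\gamma_j)$. By Lemma S.5, every $\Psi$ with values in $[0,1]$ satisfies
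$$\mathbb E\Psi(z_j)\le2\,\mathbb E[\Psi(Z);|Z|\le K]+\tilde O(L/n).\tag{S.12}$$

Stop at the first $j$ with $\rho(f_j)\ge L\gamma_j$. Up to negligible events, the two events in the lemma can differ only if $|M(f_j)-x|\lesssim\gamma_j$ for every $j$. By (S.6) and (S.12), the case of never stopping therefore contributes $\tilde O(L\gamma_{j_0}^2)\le L^C/n$.

If the procedure stops at $j$, then $\gamma_j\le1/L$. Also $\rho(f_j)\le CL\gamma_j$, since otherwise Lemma S.1(b) would force a stop at $j-1$. Write $\gamma=\gamma_j$. It remains to compare the conditional probabilities given $\mathcal F_j$ on the event
$$\mathcal E=\{L\gamma\le\rho(f_j)\le CL\gamma,\ |M(f_j)-x|\lesssim\gamma\}.$$

*Step 2: conditional comparison.* Esseen's smoothing and concentration inequalities (Petrov (1975), Chapters III and V) give the following. Two laws with characteristic functions $\chi_0,\chi_1$ are at Kolmogorov distance at most
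$$C\int_0^{\tau_0}|\chi_0-\chi_1|\,\frac{d\tau}\tau+\frac C{\tau_0}\int_0^{\tau_0}|\chi_0|\,d\tau .$$
Apply this to the conditional laws of $M(T_n)$ and $M(T_n+V)$, with $\tau_0=n\gamma/L$.

Consider first $\tau\le L^3/\gamma$. By Lemma S.1, outside a negligible event,
$$M(T_n+V)=M(T_n)+V(t_{T_n})+\tilde O(h^2/\gamma).$$
The term $V(t_{T_n})$ has mean zero given the data, and the two maxima always differ by $\tilde O(h)$. Hence $|\chi_0-\chi_1|\lesssim\tau h^2/\gamma+\tau^2h^2$. This range contributes at most $L^C\delta^2$ to the two integrals.

For larger $\tau$, apply Lemma S.8 conditionally on $V$. Since there is no resonance for $L^3\delta\le s\le c_0$, the conditional distance is
$$\lesssim L^C\delta^2+\int_{c_0}^{1/(L\delta)}\{B_1(s,f_j)+B_2(s,f_j)\}\,\frac{ds}s.\tag{S.13}$$
It is also at most one. So by (S.12), it suffices to average (S.13) over $\mathcal E$ with $z_j$ replaced by $Z$.

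*Step 3: averaging.* Factors $L^C$ are omitted in this step. Recall that $\gamma\delta=n^{-1/2}$. By (S.6), the first term of (S.13) contributes $\gamma^2\delta^2=1/n$. Faces of dimension $d<d_*$ carry no resonance, because $1/(L\delta)\le\sqrt n/L$. Fix any other face $F$ and a dyadic range $S\le s\le2S$ with $S\le1/\delta$.

By (S.5), $B_1$ contributes at most
$$\frac\gamma S\int_F\int_S^{2S}\min\{1,\gamma/D_F(t)\}\,\mathbf 1_{\mathcal R}(s,t)\,ds\,dt .$$

- If $d=0$, Lemma S.7(a) bounds this by $\gamma\delta=n^{-1/2}$.
- If $d=1$, parts (a) and (b) bound it by $\gamma\min(\gamma\delta,\delta^2)\le(\gamma\delta)^{3/2}=n^{-3/4}$.
- If $d\ge2$, the weight is at most a finite sum of functions that each depend on at most one coordinate and have integral $\tilde O(\gamma)$. Apply part (b) along a different coordinate. The bound is $\gamma^2\delta^2=1/n$.

For $B_2$, restrict to $y/2<\lambda\le y$ with $y\le1$ dyadic. On $\mathcal E$ one has $y\ge\sqrt\gamma$, because $\rho\le\lambda^2$. Let $\mathcal R_s=\{t\in F:(s,t)\in\mathcal R\}$. By (S.4) and Fubini's theorem, the expectation of $B_2$ on this event is at most
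$$\gamma y^2\,\tau^{d/2}y^{1/2}(\gamma/y)^d\,|\mathcal R_s|=\gamma\,(s\gamma/\delta)^{d/2}y^{5/2-d}\,|\mathcal R_s| .$$
Integrate against $ds/s$ and use Lemma S.7(c).

- If $d=1$, the result is at most $\gamma(S\gamma/\delta)^{1/2}S^{-1/2}\delta^2=(\gamma\delta)^{3/2}=n^{-3/4}$.
- If $d\ge2$, then $\gamma^{d/2}y^{5/2-d}\le\gamma$, and the result is at most $\gamma^2\delta^2(S\delta)^{d/2-1}\le1/n$.

Summing over the faces and over $j$, $S$ and $y$ costs only a power of $\log n$. ∎

### S.7 Proofs of Theorems 1 and 2

Let $\bar U=n^{-1}\sum_iU_i$. The main estimate is that, uniformly in $x>0$,
$$\big|\mathbb P(|S_n|\le x+\mathcal A\bar U\text{ on }\mathcal T)-\mathbb P(\|\Xi\|_\infty\le x)\big|\le L^Cn^{-\kappa}.\tag{S.14}$$
The first event is $\{M(T_n)\le x\}$.

Let $U_i'$ be independent matrices with standard Gaussian entries, and let $\Lambda$ be the covariance of $(\xi_1,U_1+U_1')$. A linear form with coefficients $(b_1,b_2)$ has variance at least $|b_2|^2+(|b_1|-K^C|b_2|)_+^2$. So both $\Lambda$ and $\Lambda^{-1}$ have norm $\tilde O(1)$. With an independent standard Gaussian vector $\zeta'$, put
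$$(W_1,W_2)=n^{-1/2}\sum_i(\xi_i,U_i+U_i')+h\Lambda^{1/2}\zeta' .$$
Then $f_{W_1}-n^{-1/2}\mathcal AW_2=T_n+V$, where $V$ is centered Gaussian and independent of the data. After a symmetric truncation on a negligible event, Lemma S.9 applies to $V$.

By Lemma S.5,
$$\mathbb P\{M(T_n+V)\le x\}=\mathbb E\big[1+n^{-1/2}P(Z');\ M(f_Z+k_{Z'})\le x\big]+\tilde O(h^2),$$
where $(Z,Z_2)=\Lambda^{1/2}Z'$ and $k_{Z'}=-n^{-1/2}\mathcal AZ_2$.

In the term containing $P$, (S.6) allows $k_{Z'}$ to be dropped at cost $\tilde O(1/n)$. What is left vanishes, since $P$ is odd and $M(f_Z)$ is even.

To the other term apply Lemma S.3. The map $Z'\mapsto-Z'$ preserves $M_\theta$ and moves $t_\theta$ to the same point of the other sheet. The function $k_\theta$ is equal on the two sheets and changes sign under this map. So the linear term vanishes, and (S.14) follows.

Theorem 1 follows from (S.14) with $\mathcal A=0$, because (S.1) and (S.6) permit a return to the original fields.

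For Theorem 2, the sample covariance of the $\xi_i$ is $I+U$ with $U=\bar U-\bar\xi\bar\xi^\top$. Outside a negligible event, $|U|\lesssim n^{-1/2}$ and $|U-\bar U|\lesssim1/n$. By (A3) and (S.1), with probability $1-O(1/n)$ every standardized $\hat\eta_i$ is within $Cn^{-3/2}$ of $\xi_i\cdot\phi$. On this event, the standardized $\sqrt n(\hat m-m)$ is within $C/n$ of $S_n$. The standardized sample standard deviation is within $Cn^{-3/2}$ of $\sigma_U$.

Represent $\hat\Xi(t)$ as $\{n\hat G(t,t)\}^{-1/2}\sum_i\zeta_i(\hat\eta_i-\hat m)(t)$, with independent standard normal $\zeta_i$. Outside a conditionally negligible event, this is within $\tilde O(1/n)$ of the same expression formed from the $\xi_i\cdot\phi$. So, up to $\tilde O(1/n)$, the quantile $\hat Q_{1-\alpha}$ lies between the quantiles $Q_U$ at levels $1-\alpha\pm1/n$.

By Lemma S.4, outside an event of probability $O(1/n)$, the coverage event lies between the two events
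$$\{|S_n|\le Q\pm L^3/n+\mathcal A\bar U\ \text{ on }\mathcal T\}.$$
Now (S.14) and (S.6) complete the proof. ∎

### S.8 Proof of Theorem 3

*Part (i).* Fix $t_0$ in a face of dimension $d$. Write $R(t,t')=\phi(t)\cdot\phi(t')$, where the components of $\phi$ are linearly independent and $\phi(t_0)$ is the first basis vector. Let the scores be independent, the first a random sign and the others standard normal. Then $X(t_0)=\pm1$, while $X(t)$ has a nontrivial Gaussian component for $t\ne t_0$. So $d_*=d$. Also
$$S_n=s_nR(t_0,\cdot)+W,$$
where $s_n$ is a normalized sum of signs and $W$ is an independent Gaussian field vanishing at $t_0$.

For a deterministic boundary $b$, let $b_0=b(t_0)$. With $\varphi$ the standard normal density, put
$$\Psi_b(s)=\varphi(s)\,\mathbb P\{|sR(t_0,\cdot)+W|\le b\text{ on }\mathcal T\}.$$
This function is even, vanishes for $|s|>b_0$, and is log-concave by Prékopa's theorem.

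*Step 1: the endpoint.* As $v\downarrow0$ and $\|b-Q\|_{C^3}\to0$,
$$\Psi_b(b_0-v)=\{c_1+o(1)\}v^{d/2}\quad\text{for some }c_1>0.\tag{S.15}$$

To see this, let $W_0=W$ if $d=0$. If $d=1$, let $y$ be the derivative of $W$ along the face at $t_0$, and let $W_0$ be the residual of $W$ after regression on $y$. Let $\mathcal N$ be the function from the proof of Lemma S.2, taken at $t_0$ and evaluated at the coefficient vector of $W_0$. It is finite whenever all inward normal derivatives of $W_0$ are negative. By (A2) and homogeneity, $\mathbb P(\mathcal N<Q)>0$ and $\mathbb P(\mathcal N=Q)=0$.

If $\mathcal N<Q$, then $|QR(t_0,\cdot)+W_0|$ has its unique maximum at $t_0$, almost surely with $\rho>0$. If $\mathcal N>Q$, this function exceeds $Q$ somewhere. For $d=0$, these facts give (S.15), including the case $v=0$.

For $d=1$, finite rank implies that every admissible field has bounded $C^2$ norm. The nonnegative gap between $b$ and the field equals $v$ at $t_0$. Hence admissible $y$ satisfy $|y-b'(t_0)|\le C\sqrt v$. If $\mathcal N>Q$, eventually no $y$ is admissible. If $\mathcal N<Q$, the constraint becomes $(y-b'(t_0))^2\le2Hv\{1+o(1)\}$, where $-H<0$ is the second derivative of $QR(t_0,\cdot)+W_0$ along the face. Since $y$ is a nondegenerate normal variable independent of $W_0$, dominated convergence gives (S.15).

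*Step 2: the lattice sum.* The variable $s_n$ lives on a symmetric lattice of span $\omega=2/\sqrt n$. By Stirling's formula,
$$\mathbb P(|S_n|\le b)=\omega\sum_s\Psi_b(s)+O(1/n),\qquad\text{whereas}\quad\mathbb P(|\Xi|\le b)=\int\Psi_b .$$

By (S.15) and monotonicity, $\Psi_b(b_0-v)\asymp v^{d/2}$ for $0<v\le b_0$. Comparing the values at $v$ and $v/2$ and using log-concavity gives $|(\log\Psi_b)'|\le C/v$. So $|\Psi_b'|\le Cv^{d/2-1}$ and, as measures, $\Psi_b''\le Cv^{d/2-2}$. The total variation of $\Psi_b'$ on $|s|\le b_0-v$ is therefore $O(v^{d/2-1})$.

Apply the midpoint rule, leaving out the $A$ lattice points nearest to each endpoint. Its error is $O(\omega^{1+d/2}A^{d/2-1})$. Use (S.15) for the omitted parts, and let $n\to\infty$ and then $A\to\infty$. Uniformly for $\|b-Q\|_{C^3}\le n^{-1/4}$,
$$\mathbb P(|S_n|\le b)-\mathbb P(|\Xi|\le b)=2c_1\omega^{1+d/2}\{\mathcal Z(\theta)+o(1)\}.\tag{S.16}$$
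Here $\theta$ is the fractional part of $(\sqrt n\,b_0+n)/2$, and
$$\mathcal Z(\theta)=\lim_{A\to\infty}\Big\{\sum_{j=0}^{A-1}(j+\theta)^{d/2}-\frac{(A-1/2+\theta)^{1+d/2}}{1+d/2}\Big\}.$$
On $(0,1)$ this is the Hurwitz zeta function $\zeta(-d/2,\theta)$, which is bounded and continuous there. By Hurwitz's formula, its first Fourier coefficient has modulus $\Gamma(1+d/2)(2\pi)^{-1-d/2}\neq0$.

Every residue modulo one is a limit point of $(\sqrt nQ+n)/2$. Taking $b\equiv Q$ in (S.16) thus proves the assertion about $\Delta_n$.

*Step 3: the estimated boundary.* The sample covariance of the scores is $n^{-1}$ times the Gram matrix of the centered score columns. Rescale the centered column of signs to length $\sqrt n$, using any vector of that length orthogonal to the constants if it vanishes. Call the resulting matrix $I+\tilde U$. Outside a negligible event, the change is $\tilde O(1/n)$.

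The centered Gaussian columns are rotation invariant in the complement of the constants, and independent of their means. Hence $\tilde U$ is independent of $S_n$. Also $\mathbb E\tilde U=O(1/n)$, and $\sqrt n\,\tilde U$ is asymptotically normal.

Lemma S.4 involves only $\phi$, so it applies here. Its map $\mathcal A$ does not depend on $n$ for large $n$, because $M_\theta$ is bounded below. Up to negligible terms, $p_n(\alpha)$ therefore lies between the two probabilities $\mathbb P(|S_n|\le b^\pm)$, where
$$b^\pm=Q+\mathcal A\tilde U\pm L^3/n .$$
For $\Xi$ independent of $\tilde U$, (S.8) gives $\mathbb P(|\Xi|\le b^\pm)=1-\alpha+O(L^4/n)$. This remainder is $o(n^{-3/4})$.

Apply (S.16) conditionally on $\tilde U$, along a subsequence on which $(\sqrt nQ+n)/2\to\theta_0\in(0,1)$ modulo one. With $\mathcal Z$ extended periodically,
$$\omega^{-1-d/2}\{p_n(\alpha)-(1-\alpha)\}\to2c_1\,\mathbb E\mathcal Z(\theta_0+\sigma N),$$
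where $N$ is standard normal and $\sigma\ge0$ does not depend on $\theta_0$. Gaussian convolution multiplies the first Fourier coefficient by $e^{-2\pi^2\sigma^2}\ne0$. So the limit is nonzero for some $\theta_0$, which proves (i).

*Part (ii).* Let $X=\sqrt J\,\Xi$, where $J$ is independent of $\Xi$ and uniform on $\{1/2,3/2\}$. All marginals have the same density, so $d_*=\infty$. The field $S_n$ has the law of $\bar J^{1/2}\Xi$, where $\bar J$ is the mean of $n$ copies of $J$.

Put $Y=\log\|\Xi\|_\infty$. For smooth compactly supported $w$, Taylor's formula gives
$$\mathbb Ew(\log\|S_n\|_\infty)-\mathbb Ew(Y)=\frac1{32n}\mathbb E\{w''(Y)-2w'(Y)\}+o(1/n).$$
If the coefficient vanished for every $w$, the law of $Y$ would solve $p''+2p'=0$ in the sense of distributions. No probability measure does so. The left side is at most $\Delta_n\int|w'|$ in absolute value, and (ii) follows. ∎
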